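# Exploiting Similarities in Long-Horizon A/B Testing: Minimax Rates for Markov Users

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much an A/B test can gain from the similarity of the tested policies when each user interacts with the system many times. Importance-weighted estimators improve on the difference in means over short horizons. If the propensities differ by a relative amount $\varepsilon$, however, their gain disappears after about $\varepsilon^{-2}$ steps. We determine what is achievable when users follow an unknown Markov process with $S$ states and horizon $T$. For every regular pair of policies and enough users, the minimax mean squared error with $n$ users per arm is of order $\alpha^2/n$, where $\alpha$ is the largest improvement the pair could produce in any such environment. For uniformly similar policies and at least polylogarithmically many states, it is of order
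$$\frac1n\min\left\{1,\ \varepsilon^2T,\ \varepsilon^2(ST)^{2/3}\right\}.$$
A linear-time estimator attains the last term as soon as $n\ge\sqrt{ST}$. It needs no assumption on mixing, state coverage or the number of actions, and no adaptive experiment achieves a better rate.

## 1 Introduction

Recommendation, search and advertising systems evolve through small updates, each validated by an A/B test. The usual analysis subtracts the average rewards of the two arms. Its variance does not shrink when the update is small, so small updates are expensive to measure.

Sakhi, Gilotte and Rohde [1] showed that known propensities can remove much of this variance without changing the experiment. They also identified where their approach stops working. Over a long trajectory, even close policies become easy to tell apart, and their estimators fall back to the difference in means. They left open whether the sequential structure of the problem can restore the gain.

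We answer this question for the standard episodic Markov model.

**Contributions.** We introduce an estimator that reconnects trajectories at frequently visited states and applies the estimator of [1] at the remaining ones. It gives two minimax results.

- For every regular pair of policies, all $S$ and $T$, and $n\ge(ST)^{3/2}$, the optimal root mean squared error is of the order of the largest possible improvement divided by $\sqrt n$ (Theorem 7).
- For uniformly similar policies, the rate is the one displayed in the abstract (Theorem 8). Similarity therefore helps up to a horizon of order $\max\{\varepsilon^{-2},\varepsilon^{-3}/S\}$, and no further.

The main tool is a maximal inequality for ratios of visiting probabilities (Proposition 4). It holds for every Markov chain, so we can apply it to the empirical chain even when the data are too scarce to learn the dynamics.

**Related Work.** The closest work is [1], whose optimal estimator is a form of balanced importance sampling [2]. Overlap-aware estimators and designs are developed further in [3–5]. To our knowledge, none of these works determines the dependence on the horizon.

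Marginalized importance sampling [6–8] uses the Markov property to estimate the value of one policy. Its error bounds do not vanish as two policies approach each other. Narang et al. [9] estimate policy differences directly. Their guarantees depend on the unknown visiting probabilities, and carry polynomial factors in $T$ and lower-order terms in the numbers of states and actions. Differences-in-Q's [10] exploits small treatments under a mixing assumption. Our construction borrows the forward propagation of weights from [7] and the leave-one-out baseline from policy gradient methods [11].

The largest possible improvement is related to the *coin problem*, which asks how small a bias a program with bounded memory can detect [12]. The exponent $1/3$ for that problem is due to Braverman, Garg and Zamir [13]. Proposition 1 adapts the "spread" potential of Paterson et al. [14], and Agrawal [15] relates finite and infinitesimal coin biases. Our contribution is to show that this quantity also governs the *estimation error* when the environment is unknown.

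## 2 Setting

A user occupies one of $S$ states and interacts for at most $T\ge2$ steps. A *node* $x=(t,s)$ is a time–state pair, and there are at most $M=ST$ nodes. Time $1$ has a single node. A random initial state can be modeled by one extra step.

At node $x$, the system draws an action $a\sim\pi(\cdot|x)$ from an arbitrary action space. The environment returns a reward $r\ge0$ and a successor $x'$, which is either a node at the next time or the terminal state $\partial$. The law of $(r,x')$ given $(x,a)$ is unknown. It is arbitrary, except that the total reward $Y=\sum_tr_t$ is at most $1$. Per-step rewards in $[0,1]$ fit this model after division by $T$.

We call $e=(a,r,x')$ a *move*, and write $P_x^A,P_x^B$ for its laws under $\pi_A,\pi_B$. For a law $P$, the expression $Pg$ denotes the mean of $g$. Sums and maxima along a trajectory run over its non-terminal nodes. The letters $c,C$ and the symbol $\lesssim$ refer to absolute constants.

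**A/B Testing.** We know $\pi_A$ and the baseline $\pi_B$, and observe $n\ge2$ independent users under each. The target is the improvement $\mathcal I=\mathbb E_AY-\mathbb E_BY$. With suprema over all environments, define
$$R_n=\inf_{\hat{\mathcal I}}\sup\mathbb E(\hat{\mathcal I}-\mathcal I)^2,\qquad \alpha=\sup|\mathcal I|.$$
The difference in means gives $R_n\le1/(2n)$.

**Similarity.** Let $w(x,a)$ be the density of $\pi_A(\cdot|x)$ with respect to $\pi_B(\cdot|x)$, and set
$$\varepsilon_x=\sup_a|w(x,a)-1|,\qquad \delta_x=\mathrm{TV}\big(\pi_A(\cdot|x),\pi_B(\cdot|x)\big).$$
We put $\varepsilon_x=\infty$ if there is no density. We write $\boldsymbol\varepsilon,\boldsymbol\delta$ for these vectors, and $\bar\varepsilon=\max_x\varepsilon_x$.

For $\gamma\in(0,1]$, the pair is *$\gamma$-regular* if $\delta_x\ge\gamma\varepsilon_x$ for all $x$. For instance, if $\pi_B$ gives every action probability at least $\gamma$, then every $\pi_A$ forms a $\gamma$-regular pair with it. Regularity is used only to compare our upper and lower bounds.

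## 3 Motivating Example

Take one state and two actions, with $\pi_B=(\frac12,\frac12)$ and $\pi_A=(\frac{1+\varepsilon}2,\frac{1-\varepsilon}2)$. The reward is an independent fair coin paid at time $T$. Let $W=\prod_tw(x_t,a_t)$.

For a transform $f$, the estimator of [1] adds the average of $f(W)Y$ in arm B to the average of $\big(1-\frac{1+f(W)}W\big)Y$ in arm A. Its variance is at least
$$\frac1{4n}\mathbb E_B\left[f(W)^2+\frac{(W-1-f(W))^2}W\right]\ge\frac1{4n}\mathbb E_B\frac{(W-1)^2}{W+1}\ge\frac{1-e^{-\varepsilon^2T/8}}{2n}.$$
The first inequality is an equality for their optimal transform $f^\star(z)=(z-1)/(z+1)$. The second uses $(W-1)^2/(W+1)\ge(\sqrt W-1)^2$ and $\mathbb E_B\sqrt W\le(1-\varepsilon^2/8)^T$.

So once $T\ge\varepsilon^{-2}$, no choice of $f$ gains more than a constant factor. These weights protect against an environment that remembers every action. An environment with few states cannot do so, and we now exploit this.

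## 4 Minimax-Optimal Long-Horizon A/B Testing

### 4.1 Construction of the estimator

We split arm B into a *pilot* sample and a *main* sample. In Sections 4.1 and 4.3, $n$ denotes the common size of these two samples and of the sample from arm A. Assume $\bar\varepsilon\le1/4$.

**Heavy and light nodes.** Let $\lambda=\lceil13\log(2nM)\rceil$. A node is *heavy* if at least $\lambda$ pilot users visit it, and *light* otherwise. The hybrid policy $\pi_H$ follows $\pi_A$ at heavy nodes and $\pi_B$ at light nodes. We estimate the two terms of
$$\mathcal I=(\mathbb E_HY-\mathbb E_BY)+(\mathbb E_AY-\mathbb E_HY).$$

**Reconnecting trajectories.** Suppose that $N_x\ge1$ main users visit $x$, and let $w_i$ be the propensity ratios of their moves there. Let $\hat P_x$ be uniform on these moves. If $x$ is heavy and $N_x\ge2$, let $\hat Q_x$ give move $i$ the probability
$$\frac1{N_x}\Big(1+w_i-\frac1{N_x-1}\sum_{j\ne i}w_j\Big).$$
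Otherwise let $\hat Q_x=\hat P_x$. These probabilities sum exactly to one, and they differ from $1/N_x$ by a relative amount of at most $2\varepsilon_x$.

Chaining these moves from the initial node defines two laws $\hat P,\hat Q$ on trajectories. Write $\hat p_x,\hat q_x$ for their probabilities of visiting $x$. By induction on time, $\hat p_x=N_x/n$.

**Correcting the light nodes.** For a trajectory $\tau$, set
$$W(\tau)=\prod_{t:\,x_t\text{ light}}w(x_t,a_t),\qquad \phi(\tau)=f^\star(W(\tau))\,Y(\tau).$$
Now $W$ is the likelihood ratio of $\pi_A$ to $\pi_H$. As in [1],
$$\mathbb E_A\phi+\mathbb E_H\phi=\mathbb E_H[(W-1)Y]=\mathbb E_AY-\mathbb E_HY.$$
We draw $\tilde\tau_1,\dots,\tilde\tau_n$ independently from $\hat Q$ and define
$$\hat{\mathcal I}^\star=\underbrace{\hat QY-\hat PY}_{\text{heavy nodes}}+\underbrace{\frac1n\sum_{i=1}^n\phi(\tilde\tau_i)+\frac1n\sum_{i=1}^n\phi(\tau_i^A)}_{\text{light nodes}}.\tag{1}$$
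This takes $O(nT)$ operations.

### 4.2 Sensitivity of Markov dynamics

In this subsection, $\boldsymbol\varepsilon$ is any finite nonnegative vector indexed by the nodes. A *chain* is a Markov chain on our nodes that advances one time step at each move and ends at $\partial$.

A *game* is a chain in which each move to $\partial$ carries a possibly random payoff in $[0,1]$. Its value process $Z_t$ is the expected payoff given the moves before time $t$. This is a martingale, and before termination it is a function of the current node.

**Definition (Sensitivity).** With the supremum over all games and starting nodes, let
$$\kappa(\boldsymbol\varepsilon)=\sup\ \mathbb E\sum_t\varepsilon_{x_t}|Z_{t+1}-Z_t|.$$

The sensitivity is monotone and homogeneous in $\boldsymbol\varepsilon$. One fair payoff shows that $\bar\varepsilon\le2\kappa(\boldsymbol\varepsilon)$. We abbreviate $\kappa=\kappa(\boldsymbol\varepsilon)$, and set $\kappa=\infty$ if some $\varepsilon_x$ is infinite.

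**Proposition 1 (Cubic bound).** *We have $\kappa\le\|\boldsymbol\varepsilon\|_3=(\sum_x\varepsilon_x^3)^{1/3}$.*

*Proof.* Fix a game. Let $p_x$ be the probability of visiting $x$, and let $a_x=\mathbb E[|Z_{t+1}-Z_t|\mid x_t=x]$. Orthogonality of martingale increments gives $\sum_xp_xa_x^2\le1$.

For an independent copy $Z'$, the process $|Z_t-Z_t'|$ is a submartingale in $[0,1]$. When both copies are at $x$ it equals zero, and by Jensen's inequality its expected next value is at least $a_x$. Hence $\sum_xp_x^2a_x\le1$. By Hölder's inequality,
$$\sum_x\varepsilon_xp_xa_x=\sum_x\varepsilon_x(p_xa_x^2)^{1/3}(p_x^2a_x)^{1/3}\le\|\boldsymbol\varepsilon\|_3.\qquad\square$$

We also need functions that are not martingales. Given a chain, a starting node and a function $Z$ on the nodes and $\partial$, write
$$\mathcal V(Z)=\mathbb E\sum_t\varepsilon_{x_t}|Z(x_{t+1})-Z(x_t)|.$$

**Lemma 2 (Variation with drift).** *Let $0\le Z\le1$, $d(x)=P_xZ-Z(x)$ and $\beta=\mathbb E\sum_td(x_t)_+$. Then $\mathcal V(Z)\le10\kappa(1+\beta)$.*

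*Proof.* Put $\tilde Z=(1+Z)/3$. We form a game as follows. At $x$, stop with probability $k_x$, with payoff $0$ if $d(x)>0$ and payoff $1$ otherwise. If not stopped, follow the chain, and pay $\tilde Z(\partial)$ on reaching $\partial$. Since $1/3\le\tilde Z\le2/3$, we can choose $k_x\le|d(x)|$ so that the value of this game is $\tilde Z$.

Now run the original chain, and independently mark each move from $x$ with probability $k_x$. The expected number of marks is at most $\mathbb E\sum_t|d(x_t)|\le1+2\beta$.

Consider a run of unmarked moves that begins at the start or just after a mark. It is distributed as the game before stopping, so it contributes at most $\kappa$ in conditional expectation to $\mathcal V(\tilde Z)$. Each marked move contributes at most $\bar\varepsilon/3\le2\kappa/3$. Therefore $\mathcal V(\tilde Z)\le\frac53\kappa(2+2\beta)$. $\square$

Call two chains $P,Q$ with the same starting node *close* if
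$$|Q(x,x')-P(x,x')|\le4\varepsilon_x\min\{P(x,x'),Q(x,x')\}\quad\text{for all }x,x'.$$
Both $(P^B,P^H)$ and $(\hat P,\hat Q)$ are close. For the empirical pair, we send unvisited nodes to $\partial$. From now on, $c_0$ is a sufficiently small absolute constant.

**Lemma 3 (Relative stability).** *Let $P,Q$ be close and let $\kappa\le c_0$. Let $u\ge0$ be a function on the nodes such that $\mathbb E^P\sum_tu(x_t)\le1$ from every node. Let $m_P>0$ and $m_Q$ be the expectations of $\sum_tu(x_t)$ from the starting node. Then*
$$|\log(m_Q/m_P)|\le352\,\kappa\log(2e/m_P).$$

*Proof.* Let $P^\theta=(1-\theta)P+\theta Q$. Let $U_\theta(x)$ be the expected sum of $u$ from $x$ under $P^\theta$, with $U_\theta(\partial)=0$. Differentiating $U_\theta=u+P^\theta U_\theta$ gives
$$\Big|\frac{d}{d\theta}U_\theta(x)\Big|=\Big|\mathbb E_x^\theta\sum_t(Q_{x_t}-P_{x_t})U_\theta\Big|\le4\,\mathcal V(U_\theta),\tag{2}$$
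where $\mathcal V$ is computed under $P^\theta$ from $x$. The function $U_\theta$ has no positive drift, so Lemma 2 bounds (2) by $40\kappa\max U_\theta$. Grönwall's inequality yields $U_\theta\le e^{40\kappa}\le2$.

We now refine the bound at the starting node. Write $U=U_\theta$, and let $m=m_\theta$ be its value there. It is positive because all the $P^\theta$ have the same support. For $y>0$ define
$$Z_y=\frac{(U\wedge2y)-(U\wedge y)}y\in[0,1].$$
Both $U\wedge2y$ and $U\wedge y$ are supermartingales along the chain. The positive drift of $Z_y$ is therefore at most the expected decrease of $(U\wedge y)/y$, so $\beta\le1$ from any node.

Moreover, $Z_y$ stays at zero until $U$ exceeds $y$. This happens with probability at most $\min(1,m/y)$. The move on which it happens contributes at most $\bar\varepsilon\le2\kappa$, and by Lemma 2 the later moves contribute at most $20\kappa$. Hence $\mathcal V(Z_y)\le22\kappa\min(1,m/y)$. Since $U=\sum_{j\ge0}2^{-j}Z_{2^{-j}}$,
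$$\mathcal V(U)\le22\kappa\sum_{j\ge0}\min(2^{-j},m)\le44\kappa\,m\log(2e/m).$$

By (2), the function $g(\theta)=\log(2e/m_\theta)$ satisfies $|g'|\le176\kappa g$. Thus $|g(1)-g(0)|\le(e^{176\kappa}-1)g(0)\le352\kappa g(0)$. $\square$

The next result controls marginalized importance weights along an entire trajectory. It involves no union bound over time.

**Proposition 4 (Maximal inequality).** *Let $P,Q$ be close and let $\kappa\le c_0$. Let $p_x,q_x$ be their visiting probabilities, and set $\rho_x=q_x/p_x$ and $\Delta=\max_t|\rho_{x_t}-1|$. Then*
$$\mathbb E^P\Delta^4+\mathbb E^Q\Delta^4\lesssim\kappa^4,\qquad q_x\lesssim p_x^{3/4}\quad\text{for every }x.$$

*Proof.* We may assume $\kappa>0$. Fix $z>0$, and let $F=\{x:p_x>0,\ \log\rho_x>z\}$. For $x\in F$, let $u(x)$ be the probability under $P$ that no node of $F$ is visited after $x$. Set $u=0$ elsewhere.

By the classical last-visit decomposition, the expected sum of $u$ under $P$ from any node is the probability of visiting $F$ from that node. In particular,
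$$m_P=P(\text{visit }F),\qquad m_Q=\sum_xq_xu(x)\ge e^zm_P.$$
Lemma 3 then gives $m_P\le2e\exp(-z/(352\kappa))$. The same argument applies to $\{\log\rho_x<-z\}$. So $L=\max_t|\log\rho_{x_t}|$ satisfies
$$P(L>z)\le4e\exp(-z/(352\kappa)).$$

Since $\Delta\le Le^L$, integration gives $\mathbb E^P\Delta^4\lesssim\kappa^4$. Exchanging $P$ and $Q$ leaves $L$ unchanged, which gives the bound under $Q$. Finally, $p_x\rho_x^4\le\mathbb E^P(1+\Delta)^4\lesssim1$. $\square$

### 4.3 Properties of the estimator

**Proposition 5 (Finite-sample error).** *If $\kappa=\kappa(\boldsymbol\varepsilon)\le c_0$, then in every environment and for every $n\ge1$,*
$$\mathbb E(\hat{\mathcal I}^\star-\mathcal I)^2\lesssim\frac1n\left[\kappa^2+\Big(\frac\lambda n\Big)^{3/4}\sum_x\varepsilon_x^2\right].$$

*Proof.* We condition on the pilot until Step 5. Let $\mathcal F_t$ be generated by the main-sample moves before time $t$. Let $\mathcal B$ be the event that some heavy node has $N_x=1$. Put
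$$\eta=\bar\varepsilon^2T^4\,\mathbb P(\mathcal B),\qquad D=\mathbb E_A\phi^2+\mathbb E_H\phi^2.$$
Write $v_x(g)$ for the variance of $g$ under $P_x^B$. The quantities $\rho_x$ and $\Delta$ refer to the pair $(\hat P,\hat Q)$. Proposition 4 applies to this pair for every realization of the data. Empirical sums run over nodes with $N_x\ge1$.

**Step 1: three elementary facts.**

*(a) One node.* Given $\mathcal F_t$, the moves logged at time $t$ are independent, and those at $x$ have law $P_x^B$. Let $g$ be a bounded function of a move, possibly depending on $\mathcal F_t$.

If $x$ is heavy and $N_x\ge2$, then $(\hat Q_x-\hat P_x)g$ is the sample covariance of $w$ and $g$. This is a U-statistic with kernel $\frac12(w_1-w_2)(g_1-g_2)$. Its mean is $(P_x^A-P_x^B)g$, and its variance is at most $2/N_x$ times the second moment of the kernel. So at every visited node,
$$\operatorname{var}\big((\hat Q_x-\hat P_x)g\mid\mathcal F_t\big)\le\frac{4\varepsilon_x^2v_x(g)}{N_x},\qquad\operatorname{var}(\hat Q_xg\mid\mathcal F_t)\le\frac{4v_x(g)}{N_x}.\tag{3}$$
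Also, $\mathbb E[\hat Q_xg\mid\mathcal F_t]=P_x^Hg$ unless $x$ is heavy with $N_x=1$. In that case the discrepancy is at most $\bar\varepsilon\sup|g|$.

*(b) Reconnected trajectories.* Reveal the data and a trajectory drawn from $\hat P$ together, one time step at a time. Each move of the trajectory has conditional law $P_x^B$.

For $\hat Q$, the conditional law is $P_x^H$ until the trajectory meets a heavy node with $N_x=1$. Continuing from there with fresh moves of $\pi_H$ gives a trajectory of $\pi_H$, which agrees with the original one outside $\mathcal B$. So for every fixed bounded function $F\ge0$ of a trajectory,
$$\mathbb E\,\hat PF=\mathbb E_BF,\qquad\mathbb E\,\hat QF\le\mathbb E_HF+\mathbb P(\mathcal B)\sup F.\tag{4}$$

*(c) Second moments.* Let $\xi_t\ge0$ be adapted. Suppose that the conditional expectation of $\sum_{t'\ge t}\xi_{t'}$ at time $t$ is always at most $b$. Expanding the square gives
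$$\mathbb E\Big(\sum_t\xi_t\Big)^2\le2b\,\mathbb E\sum_t\xi_t.\tag{5}$$

**Step 2: the value functions.** Let $V_H,V_B$ be the expected remaining rewards. Set $g^H(e)=r+V_H(x')$ and $g^B(e)=r+V_B(x')$. All four lie in $[0,1]$ on reachable nodes and moves, to which we restrict attention. Define
$$\psi(x)=(P_x^H-P_x^B)g^H,\qquad\Gamma=\max_x\mathbb E_{B,x}\sum_t|\psi(x_t)|,$$
where $\mathbb E_{B,x}$ refers to $\pi_B$ started at $x$. We have
$$|\psi(x)|\le\varepsilon_xP_x^B\big[r+|V_H(x')-V_H(x)|\big],\qquad P_x^BV_H-V_H(x)\le|\psi(x)|.$$
Lemma 2 applied to $V_H$ gives $\Gamma\le\bar\varepsilon+10\kappa(1+\Gamma)$, and hence $\Gamma\le24\kappa$.

The difference $G=V_H-V_B$ satisfies $G(x)=\psi(x)+P_x^BG$. So $\sum_t\psi(x_t)-G(x)$ is a sum of martingale increments with conditional variances $v_{x_t}(g^H-g^B)$. By (5), from every node,
$$\mathbb E_{B,x}\sum_tv_{x_t}(g^H-g^B)\le2\Gamma^2\lesssim\kappa^2.\tag{6}$$
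Similarly, $\mathbb E_{B,x}\sum_tv_{x_t}(g^B)$ is the variance of the remaining reward, which is at most $1$. Therefore $\Lambda=\sum_tv_{x_t}(g^H)$ has expectation at most $C$ from every node. By (5), $\mathbb E_B\Lambda^2\lesssim1$.

**Step 3: the heavy-node term.** Telescoping shows that the error $E_1=(\hat QY-\hat PY)-(\mathbb E_HY-\mathbb E_BY)$ equals $\sum_x\zeta_x$, where
$$\zeta_x=\hat q_x\big(\hat Q_xg^H-V_H(x)\big)-\hat p_x\big(\hat P_xg^B-V_B(x)\big).$$
Center each $\zeta_x$ conditionally on $\mathcal F_t$, where $t$ is the time of $x$. The centered terms are orthogonal. By (a), the conditional means sum to at most $\bar\varepsilon T\mathbf 1_{\mathcal B}$ in absolute value.

Up to an $\mathcal F_t$-measurable term, $\zeta_x$ equals
$$\hat p_x\Big[(\rho_x-1)\hat Q_xg^H+(\hat Q_x-\hat P_x)g^H+\hat P_x(g^H-g^B)\Big].$$
Using (3) and $\hat p_x^2/N_x=\hat p_x/n$, we get
$$\mathbb EE_1^2\lesssim\frac1n\,\mathbb E\,\hat P\Big[(\Delta^2+\bar\varepsilon^2)\Lambda+\sum_tv_{x_t}(g^H-g^B)\Big]+\eta.$$
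By Cauchy–Schwarz, Proposition 4 and (4),
$$\mathbb E\,\hat P[\Delta^2\Lambda]\le(\mathbb E\,\hat P\Delta^4)^{1/2}(\mathbb E_B\Lambda^2)^{1/2}\lesssim\kappa^2.$$
Together with (4) and (6), this gives $\mathbb EE_1^2\lesssim\kappa^2/n+\eta$.

**Step 4: the light-node term.** Since $|f^\star(W)|\le\frac12|\log W|$, we have $|\phi|\le\min(1,\bar\varepsilon T)$.

For a trajectory prefix $h$, let $\Phi(h)$ be the mean of $\phi$ when $h$ is continued by $\pi_H$. If $h$ ends at $x$, let $\sigma^2(h)=v_x(e\mapsto\Phi(he))$. Telescoping gives
$$E_2:=\hat Q\phi-\mathbb E_H\phi=\sum_x\hat q_x(\hat Q_x-P_x^H)g_x,\qquad g_x(e)=\sum_{h\text{ ending at }x}\frac{\hat Q(h)}{\hat q_x}\Phi(he).$$
The function $g_x$ is $\mathcal F_t$-measurable. By (3) and convexity of the variance, the term at $x$ has conditional variance at most $\frac4n\rho_x\sum_h\hat Q(h)\sigma^2(h)$.

Let $\Xi=\sum_t\sigma^2(h_t)$, where $h_t$ is the prefix ending at $x_t$. Centering as in Step 3, we obtain
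$$\mathbb EE_2^2\lesssim\frac1n\mathbb E\,\hat Q[(1+\Delta)\Xi]+\eta\le\frac1n\mathbb E\,\hat Q[\Xi+\Xi^2+\Delta^2]+\eta.$$

Because $P_x^B\le2P_x^H$, the quantity $\sigma^2(h)$ is at most twice the corresponding variance under $\pi_H$. Under $\pi_H$, the process $\Phi(h_t)$ is a martingale in $[-1,1]$. Hence $\mathbb E_H\Xi\le2D$, and (5) with $b=2$ gives $\mathbb E_H\Xi^2\le8D$.

Each of $\Xi$, $\Xi^2$ and $\phi^2$ is at most $\bar\varepsilon^2T^4$. So (4) and Proposition 4 yield $\mathbb EE_2^2\lesssim(D+\kappa^2)/n+\eta$.

It remains to account for the fluctuations of the two averages in (1) around $\hat Q\phi$ and $\mathbb E_A\phi$. Their mean squares add up to at most
$$\frac{\mathbb E\,\hat Q\phi^2+\mathbb E_A\phi^2}n\le\frac{D+\eta}n.$$
Altogether, the mean squared error given the pilot is $\lesssim(\kappa^2+D)/n+\eta$.

**Step 5: averaging over the pilot.** Let $p_x,p_x^H$ be the visiting probabilities under $\pi_B,\pi_H$. Then
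$$D\le\mathbb E_H\frac{(W-1)^2}{W+1}\le2\mathbb E_H(\sqrt W-1)^2\le2\mathbb E_H[-\log W]\le2\sum_{x\text{ light}}p_x^H\varepsilon_x^2.\tag{7}$$
The last step uses $-\log w\le1-w+(w-1)^2$ for $|w-1|\le1/2$.

Proposition 4 gives $p_x^H\lesssim p_x^{3/4}$, whatever the pilot. Also,
$$p_x\mathbb P(x\text{ light})=\sum_{j<\lambda}\frac{j+1}{n+1}\,\mathbb P\big(\mathrm{Bin}(n+1,p_x)=j+1\big)\le\frac\lambda n.$$
It follows that $p_x^{3/4}\mathbb P(x\text{ light})\le(\lambda/n)^{3/4}$, and so $\mathbb ED\lesssim(\lambda/n)^{3/4}\sum_x\varepsilon_x^2$.

Finally, let $N_x'$ be the pilot count at $x$. By independence,
$$\mathbb P(N_x'\ge\lambda,\ N_x\le1)\le\mathbb E(3/2)^{N_x'-\lambda}\ \mathbb E\,2^{1-N_x}=2(2/3)^\lambda(1-p_x^2/4)^n.$$
A union bound gives $\mathbb P(\mathcal B)\le2M(2/3)^\lambda\le1/(nT^4)$. Hence $\mathbb E\eta\le4\kappa^2/n$. $\square$

### 4.4 Minimax optimality

**Proposition 6 (Lower bound).** *For every pair of policies,*
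$$R_n\ge c\alpha^2/n\qquad\text{and}\qquad\alpha\ge c\min\{1,\kappa(\boldsymbol\delta)\}.$$
*The first bound holds for every experiment on $2n$ users, even one that chooses its policies adaptively.*

*Proof.* Take an environment with improvement $\mathcal I$. Modify it so that each user independently behaves as before with probability $p$, and otherwise leaves at the first step with no reward. The improvement becomes $p\mathcal I$.

Any experiment can be simulated from the $2n$ indicators of staying, without knowledge of $p$. For $p=\frac12\pm\frac1{8\sqrt n}$, the two laws of these indicators have Kullback–Leibler divergence at most $1$. Pinsker's inequality and Le Cam's two-point bound give a risk of at least $c\mathcal I^2/n$.

For the second claim, assume $\kappa(\boldsymbol\delta)>0$. Choose $s\in(0,1]$ such that $k:=\kappa(s\boldsymbol\delta)=\min\{c_0,\kappa(\boldsymbol\delta)\}$. Take a game $P$ with $\mathbb E^P\sum_ts\delta_{x_t}a_{x_t}\ge k/2$, where $a_x$ is as in Proposition 1.

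Order the moves at $x$ by the next value $Z$. Split their law into its upper and lower halves, so that $P_x=\frac12(P_x^++P_x^-)$. Then
$$\tfrac12(P_x^+-P_x^-)Z=P_x|Z-\operatorname{median}|\ge a_x/2.\tag{8}$$

We build an environment that leads deterministically to the starting node of the game and pays the game's payoff. Choose a set of actions $J_x$ with $\pi_A(J_x|x)-\pi_B(J_x|x)=\delta_x$. After action $a$, the environment draws a sign with mean $s(\mathbf 1_{J_x}(a)-\pi_B(J_x|x))$, and moves according to the corresponding law $P_x^\pm$.

Under $\pi_B$ this is the game $P$. Under $\pi_A$ the moves have law $Q_x=P_x+\frac{s\delta_x}2(P_x^+-P_x^-)$, so $P$ and $Q$ are close for the weights $s\boldsymbol\delta$. Telescoping and (8) give
$$\mathcal I\ge\tfrac12\,\mathbb E^Q\sum_ts\delta_{x_t}a_{x_t}.$$
Apply Lemma 3 with $u(x)=s\delta_xa_x/k$, which is admissible by the definition of $k$. Since $m_P\ge1/2$ and $c_0$ is small, $m_Q\ge1/4$. Hence $\mathcal I\ge k/8$. $\square$

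**Theorem 7 (The optimal error is set by the largest improvement).** *For all $S,T$, every pair of policies and every $n\ge(ST)^{3/2}$,*
$$\frac{c\min\{1,\kappa(\boldsymbol\delta)^2\}}n\le R_n\le\frac{C\min\{1,\kappa(\boldsymbol\varepsilon)^2\}}n.$$
*If the pair is $\gamma$-regular, then*
$$c\,\frac{\alpha^2}n\le R_n\le\frac C{\gamma^2}\,\frac{\alpha^2}n.$$

*Proof.* The lower bounds are Proposition 6. The quantity $\kappa=\kappa(\boldsymbol\varepsilon)$ depends only on the known policies. If $\kappa>c_0$, we use the difference in means.

Otherwise we use (1) with samples of size $\lfloor n/2\rfloor$. Whenever $n\ge\sqrt M$ we have $\lambda\lesssim\log n$, so Proposition 5 gives
$$R_n\lesssim\frac1n\Big[\kappa^2+n^{-2/3}\sum_x\varepsilon_x^2\Big].\tag{9}$$
Since $\sum_x\varepsilon_x^2\le4M\kappa^2$, the upper bound follows for $n\ge M^{3/2}$.

For a regular pair, $\min\{1,\kappa(\boldsymbol\varepsilon)\}\le\gamma^{-1}\min\{1,\kappa(\boldsymbol\delta)\}\lesssim\alpha/\gamma$. $\square$

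**Theorem 8 (The two-thirds law).** *Let $n\ge\sqrt{ST}$. Every pair of policies satisfies*
$$R_n\le\frac Cn\Big(\sum_x\varepsilon_x^3\Big)^{2/3}.$$
*Suppose in addition that $S\ge C\log^3T$, and that $\gamma\varepsilon\le\delta_x\le\varepsilon_x\le\varepsilon\le1/2$ at every node. Then*
$$\frac{c\gamma^2}n\min\big\{1,\varepsilon^2T,\varepsilon^2(ST)^{2/3}\big\}\le R_n\le\frac Cn\min\big\{1,\varepsilon^2T,\varepsilon^2(ST)^{2/3}\big\}.$$

*Proof.* Inequality (9) also holds when $\kappa>c_0$, by the difference in means. The first claim now follows from Proposition 1 and $\sum_x\varepsilon_x^2\le M^{1/3}\|\boldsymbol\varepsilon\|_3^2$. This gives the term $\varepsilon^2(ST)^{2/3}$.

The difference in means gives the term $1$. The estimator of [1] with transform $f^\star$, applied to the total reward, is unbiased. By the computation in (7) with every node light, its variance is at most $2\varepsilon^2T/n$.

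For the lower bound, $\kappa(\boldsymbol\delta)\ge\gamma\varepsilon\,\kappa(\mathbf 1)$, where $\mathbf 1$ is the all-ones vector. Appendix A.1 proves that $\kappa(\mathbf 1)\ge c\min\{\sqrt T,(ST)^{1/3}\}$. Proposition 6 concludes the proof. $\square$

**Remark (Few states).** The condition on $S$ cannot be dropped, because the gain is even larger for very small $S$. Appendix A.2 and Theorem 7 give $R_n\lesssim\bar\varepsilon^2(C\log T)^{2S+4}/n$ for $n\ge(ST)^{3/2}$. In the example of Section 3, the optimal error thus grows at most polylogarithmically in $T$.

### 4.5 Cases of marginal improvement

**Large state spaces.** In the setting of Theorem 8, suppose that $S\ge\sqrt T$. The rate is then $\min\{1,\varepsilon^2T\}/n$. The estimator of [1] is minimax optimal in this regime, although it does not use the Markov property.

**Very long horizons.** In the same setting, once $T\ge\max\{\varepsilon^{-2},\varepsilon^{-3}/S\}$, the difference in means is minimax optimal up to a constant depending on $\gamma$.

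**Support mismatch.** In the long-horizon example of [1], one policy never plays a certain action and the other plays it with probability $\varepsilon$. Consider the one-state environment that stops and pays $1$ on this action. It has $|\mathcal I|=1-(1-\varepsilon)^T$, so Proposition 6 gives $R_n\ge c/n$ for $T\ge1/\varepsilon$. No use of sequential structure repairs that example in the worst case. Closeness of the propensity *ratios* therefore cannot be replaced by closeness in total variation.

## 5 Conclusion

For Markov users and regular policies, the error of a standard A/B test can be reduced to the largest effect the update could have, divided by $\sqrt n$. No experiment achieves a better rate. With polylogarithmically many states, the gain lasts to horizons of nearly $\varepsilon^{-3}$, compared with $\varepsilon^{-2}$ for trajectory weights.

These results are worst-case, and they assume observed states and exact propensities. We have not optimized the constants or tested the estimator empirically. The smallest sample size at which the rates hold remains open.

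## A Additional Discussions

### A.1 A game with large sensitivity

We prove that $\kappa(\mathbf 1)\ge c\min\{\sqrt T,(ST)^{1/3}\}$ when $S\ge C\log^3T$. As in [13], the construction detects a small bias by spending time to save memory. We give it in full because we need the bound up to a constant factor. Since $\kappa(\mathbf 1)\ge1/2$, we may assume that $T$ exceeds a large absolute constant.

**Parameters.** We choose three integers:

- $K$ is the least power of two with $K^2\ge100\log T$. We may assume $K\ge40$.
- $L$ is the largest power of two not exceeding $\min\{S/4,\sqrt T\}$. Our assumptions give $L\ge K^4$.
- $\ell$ is the largest integer with $8^\ell L^2\le2^{14}T$. Then $0\le\ell\le\log T$.

Set $b=L/K^3$ and $k=2^\ell L/128$, so that $k^3\ge LT/2^{10}$. For $0\le j\le\ell$, define
$$g_j=2^jb/K,\qquad h_j=2^jKb,\qquad L_j=2^j(L-2jKb).$$
These are integers. They satisfy $2^{j-1}L\le L_j\le2^jL$, and $L_j+2h_j=2L_{j-1}$ for $j\ge1$.

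**A rounded walk.** Start at $0$ and add $k^2$ independent signs of mean $\mu\in[0,20/k]$. For each $j\le\ell$, divide the steps into consecutive *level-$j$ blocks* of length $4^jb^2$. At the end of such a block, round the position randomly and without bias to an adjacent multiple of $g_j$. When several blocks end together, round at the lower levels first.

The position is a martingale plus a drift of $\mu$ per step. The martingale has total variance at most $k^2(1+(\ell+1)/K^2)\le2k^2$. By Kolmogorov's inequality, it stays in $(-10k,10k)$ with probability at least $0.98$.

Within a level-$j$ block, including its roundings up to level $j$, the drift is at most $20\cdot2^jb\le h_j/2$. The squared ranges of the martingale increments sum to at most $5\cdot4^jb^2$. By the maximal Azuma–Hoeffding inequality, the displacement within the block reaches $h_j$ with probability at most $2e^{-K^2/10}\le2T^{-10}$.

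There are at most $2T$ blocks. So with probability at least $0.97$, all these bounds hold together. We call this the *good event*.

**Running the walk with few states.** For a half-open interval $J$ of length $L_j$, let $J^+$ be $J$ enlarged by $h_j$ on each side. We define a routine $\mathcal R_j(J)$ that executes one level-$j$ block from any position in $J\cap g_j\mathbb Z$. It takes exactly $8^jb^2$ time steps.

- $\mathcal R_0(J)$ stores the integer position, performs $b^2$ steps and rounds. It fails if a step leaves $J^+$.
- For $j\ge1$, split $J^+$ into halves $J_1,J_2$, each of length $L_{j-1}$. The routine has four rounds, and each round runs $\mathcal R_{j-1}(J_1)$ and then $\mathcal R_{j-1}(J_2)$. The walker takes part in the call whose interval contained it at the start of the round. It waits during the other call, storing only its position and the level $j$. The routine fails if a returned position lies outside $J^+$. After the fourth round, it rounds to $g_j\mathbb Z$.

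Roundings and transfers between calls are included in the last transition of a call, so they take no extra time.

The game repeats $\mathcal R_\ell([-L_\ell/2,L_\ell/2))$ exactly $(K^3/128)^2$ times, and fails if a returned position lies outside that interval. This executes $k^2$ steps of the walk in time $8^\ell L^2/2^{14}\le T$. A failure terminates the game with payoff $0$. Otherwise the payoff is $1$ if the final position is at least $10k$, and $0$ if not.

The current time determines which calls are running and on which intervals. So the state only needs to record one of the following:

- one of at most $2L$ active positions;
- a level $j\le\ell$ and one of at most $2L_{j-1}/g_{j-1}\le2K^4$ waiting positions.

The total is $2L+2\ell K^4\le S$.

**The sensitivity.** On the good event there is no failure, since $L_\ell\ge64k$. Let $A(\mu)$ be the expected payoff. Then $A(0)\le0.03$ and $A(20/k)\ge0.97$. Hence $A'(\mu)\ge k/25$ for some $\mu\le20/k\le1/2$.

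At this $\mu$, the derivative of each transition probability is at most twice that probability in absolute value. Differentiating as in (2) gives
$$A'(\mu)\le2\,\mathbb E\sum_t|Z_{t+1}-Z_t|\le2\kappa(\mathbf 1).$$
Thus $\kappa(\mathbf 1)\ge k/50\ge c\min\{\sqrt T,(ST)^{1/3}\}$. $\square$

### A.2 Few states

We use the degree-one case of the Fourier bound in [16]. For a Boolean function computed by an ordered read-once branching program of width $d$ and length $T$, the absolute values of the degree-one Fourier coefficients sum to at most $(C\log T)^d$.

Given a game, let the $t$-th input sign choose between the laws $P_x^+$ and $P_x^-$ of (8) at time $t$. Round the payoff without bias to $\{0,1\}$, and store it in two additional states. Fixing the internal randomness gives a branching program of width $S+2$.

The average sum of the degree-one coefficients of these programs is the derivative of the expected payoff with respect to the mean of the signs, taken at zero. By (8), this derivative is at least $\frac12\sum_xp_xa_x$. Therefore $\kappa(\mathbf 1)\le2(C\log T)^{S+2}$. $\square$
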